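# Communication-Optimal Squaring of Structurally Symmetric Matrices with Fast Memory Cubic in the Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least communication needed by a classical sparse matrix-matrix multiplication (SpGEMM) is described by a hypergraph partitioning problem with one vertex per scalar multiplication. We solve the sequential version of this problem, within a constant factor, for the square of every structurally symmetric matrix, provided that fast memory holds $c_0\alpha^3$ words. Here $c_0$ is an absolute constant and $\alpha$ is the degeneracy of the matrix's graph. The optimum is $\Theta(Z)$, where $Z$ is the number of structural nonzeros of the output, regardless of the number of multiplications. A randomized algorithm attains this cost in expectation, including the cost of inspecting the input. For maximum degree $\Delta$ and $4\Delta^3+3$ words of fast memory, a schedule that never splits an output entry is within a factor of 5 of optimal.

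When the structure is known in advance, we also obtain upper bounds for every memory size $M$, and load-balanced parallelizations in which each of $p\le Z/\alpha^3$ processors moves $O(Z/p)$ words. For nearly regular graphs the sequential bound is $O(Z+Z\Delta/\sqrt M)$, which is tight for a range of random graphs.

Neither hypothesis of the main result can be dropped. Without symmetry, $\Omega(\alpha Z)$ words can be necessary for any given $M$. With symmetry, a cost of $O(Z)$ requires $M=\Omega(\alpha^2)$ in the worst case.

## 1. Introduction

The running time of sparse matrix-matrix multiplication (SpGEMM) is usually governed by data movement, and the amount of movement required depends on where the nonzeros lie. Ballard, Druinsky, Knight, and Schwartz [2016] captured this dependence with a fine-grained hypergraph. Its optimal partitions give the communication cost of the best classical algorithm for the given inputs.

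Their characterization leaves three difficulties. It does not say how large the optimum is. An optimal partition may scatter the multiplications in a way that is hard to implement, although coarser partitions did well in their experiments. Finally, merely writing down the hypergraph costs as much as multiplying the matrices with no data reuse.

We address these difficulties for the square of a structurally symmetric matrix. This product counts common neighbors in an undirected graph and is the first step of Markov clustering. It is also a standard benchmark for SpGEMM libraries; see, e.g., Dinh et al. [2026]. Let $F$ be the number of scalar multiplications, $Z$ the number of output nonzeros, and $\alpha$ the degeneracy of the graph. The degeneracy is at most the maximum degree $\Delta$, and it can be small even when some rows are dense. The ratio $F/Z$ can be as large as $\Theta(\alpha)$.

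Our main result, Theorem 4.7, is that **$O(Z)$ loads and stores suffice in expectation for every such matrix, once fast memory has $c_0\alpha^3$ words.** Every algorithm must store the output, so this is optimal within a constant factor on each individual instance. The memory requirement does not depend on the dimension, and we assume no separators, blocks, or geometric structure. The algorithm builds no hypergraph, and its bound includes all communication spent on inspection. As usual in this model, operations inside fast memory are free.

The idea is easiest to see for bounded degree (Sec. 4.1). Order the vertices at random, and assign each output entry to the earliest vertex adjacent to any of the walks that produce it. A row with $d$ nonzeros is then copied to about $z/d$ parts, where $z$ is the number of nonzeros in the same row of the output. Thus the output pays for all the copying. The resulting partition belongs to the coarse-grained monochrome-$\mathbf C$ class, and it is within a factor of 5 of the fine-grained sequential optimum when $M\ge4\Delta^3+3$. In Sec. 4.2 we replace degree by degeneracy and remove the need to know the output structure.

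In Secs. 4.3 and 4.4 we assume that the structure is known and treat smaller memories and parallel machines. The parallel cost is $O(Z/p)$ words per processor for $p\le Z/\alpha^3$. This is an upper bound only, since some matrices need less.

In Sec. 5 we show that symmetry is necessary, and so is a memory of size $\Omega(\alpha^2)$. We do not close the gap between $\alpha^2$ and $\alpha^3$, except for nearly regular graphs, where $\alpha^2$ is the answer.

## 2. Related Work

Hong and Kung [1981] introduced the two-level memory model and proved the $\Omega(F/\sqrt M)$ lower bound. Ballard et al. [2016] gave the instance-specific hypergraph bounds on which we build, and they defined the monochrome-$\mathbf C$ class. They asked whether the Hong–Kung bound, combined with the size of the data, is asymptotically loose. Dinh et al. [2026] derived computable instance-specific lower bounds from entropy inequalities. They note that no tractable simplification of the hypergraph problem is known. Our upper bound shows that, for symmetric squares with $M\ge c_0\alpha^3$, no lower-bound method can improve on the output size by more than a constant factor.

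Among sequential algorithms, that of Gustavson [1978] moves $O(F)$ words. Pagh and Stöckel [2014] achieved $\tilde O(N\sqrt{Z/M})$ for inputs with $N$ nonzeros, apart from reading the input and writing the output. They showed that this is optimal in the worst case over matrices of given sizes. For fixed degree and memory, however, their bound grows faster than $Z$ as the dimension increases. Greiner and Jacob [2010] proved worst-case bounds for sparse-times-dense products. Our example in Sec. 5.1 is a high-girth version of the obstruction they studied.

In the parallel setting, Hu and Yi [2020] obtained a load of $O(N/p+\min\{N/\sqrt p,\ (N^2Z)^{1/3}/p^{2/3}\})$ for general products. When $Z=O(N)$ and $p\le Z/\alpha^3$, our bound for symmetric squares with known structure is smaller by a factor of order $p^{1/3}$. Gupta, Suomela, and Vahidi [2026] used clusters of output entries to compute a masked product on $n$ processors in $O(d^{3/2})$ rounds. Their inputs and mask are known in advance and have at most $d$ entries per row and column.

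Labeling a set by its first element in a random order is min-wise hashing [Broder 1997]. Cohen [1998] used it to estimate the sizes of sparse products, and Calinescu, Karloff, and Rabani [2004] used a related rule to partition metric spaces. Jiang, Hong, and Agrawal [2020] and Islam et al. [2025] cluster similar rows to improve the locality of sparse products, and they evaluate this experimentally. Our charging argument resembles Ruzsa's covering lemma [1999], in which the ratio of a sumset's size to a set's size bounds a covering number. Orienting a graph to handle high-degree vertices is a standard device, related to the work of Chiba and Nishizeki [1985]. We know of no earlier result that bounds the communication of all symmetric squares by the output size, with memory independent of the dimension.

## 3. Model

### 3.1. Notation and Assumptions

We compute $\mathbf C=\mathbf A\cdot\mathbf B$ for $n$-by-$n$ matrices over a semiring. Algorithms are *classical*: they form and sum all products $a_{ik}b_{kj}$ of two nonzeros. We ignore cancellation, so all nonzero counts are structural.

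Unless stated otherwise, $\mathbf A$ and $\mathbf B$ have the same symmetric nonzero structure, with no zero rows. Squaring is the case $\mathbf B=\mathbf A$, but we never use relations among the values.

The structure is an undirected graph $G$ on $[n]$, possibly with loops. Write $\Gamma(v)$ for the set of neighbors of $v$, and put

$$d_v=|\Gamma(v)|,\qquad \Gamma_2(v)=\bigcup_{u\in\Gamma(v)}\Gamma(u),\qquad z_v=|\Gamma_2(v)|.$$

Note that $u\in\Gamma_2(v)$ if and only if $v\in\Gamma_2(u)$. Also, $z_v\ge d_u$ for every $u\in\Gamma(v)$.

A multiplication is a walk $(i,k,j)$ in $G$, and we call $k$ a *witness* of the output entry $(i,j)$. The numbers of nonzeros per input, output nonzeros, and multiplications are

$$N=\sum_v d_v,\qquad Z=\sum_v z_v,\qquad F=\sum_v d_v^2 .$$

Let $\Delta=\max_v d_v$. The *degeneracy* $\alpha$ is the least integer for which the vertices can be arranged in a sequence so that each $v$ has at most $\alpha$ neighbors at or after its own position. Fix such a sequence, and call this set of neighbors $\mathrm{Out}(v)$. These sets can be found in $O(N)$ time [Matula and Beck 1983].

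**Lemma 3.1.** $n\le N\le Z$.

*Proof.* The first inequality holds because there are no zero rows. For the second, $z_v\ge d_v^{-1}\sum_{u\in\Gamma(v)}d_u$. Sum over $v$ and use $d_u/d_v+d_v/d_u\ge2$. ∎

Our constructions use a uniformly random total order $\prec$ on the vertices, unrelated to the degeneracy sequence. For a fixed vertex $w$ and a fixed nonempty vertex set $\Lambda$,

$$\Pr[\,w\preceq\min\Lambda\,]=\frac1{|\Lambda\cup\{w\}|}\le\frac1{|\Lambda|}.\tag{1}$$

### 3.2. Communication Costs

For a set $T$ of multiplications, let $a(T)$, $b(T)$, and $c(T)$ count the entries of $\mathbf A$, $\mathbf B$, and $\mathbf C$ that it touches. Their sum is the *footprint* of $T$. In the fine-grained hypergraph each nonzero defines a net, and the footprint is the number of nets that meet $T$. A partition of the multiplications is *monochrome-$\mathbf C$* if, for each output entry, all its multiplications lie in one part.

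The sequential machine has a fast memory of $M\ge3$ words and an unbounded slow memory. Inputs begin in slow memory and outputs must end there. Each load or store of a word costs 1. Let $\mathrm{OPT}(M)$ be the least cost of a classical algorithm tailored to the given structure. Then $Z\le\mathrm{OPT}(M)\le4F$. We use the following bound, which holds for arbitrary structures.

**Lemma 3.2** [Hong and Kung 1981; Ballard et al. 2016, Sec. 4.2]. *Let $h$ be the least number of parts in a partition of the multiplications such that every part $T$ has $a(T),b(T),c(T)\le2M$. Then $\mathrm{OPT}(M)\ge M(h-1)$.*

When an algorithm is not given the structure in advance, its input is a list of nonzeros with their indices. We then charge for indices and pointers as well as values, at one word each. A step of a word RAM costs $O(1)$ loads and stores.

On a parallel machine with $p$ processors, one assigns both the multiplications and the nonzeros to processors. Let $Q_r$ be the set of nonzeros that are owned or touched by processor $r$ and also by some other processor. Ballard et al. [2016, Sec. 4.1] showed that any assignment can be executed with $O(|Q_r|)$ words sent or received by each processor $r$. The critical-path cost of their execution is $O(\log p\cdot\max_r|Q_r|)$.

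All implied constants below are absolute.

## 4. Communication Upper Bounds

### 4.1. Bounded Degree

**Theorem 4.1.** *For every symmetric structure there is a monochrome-$\mathbf C$ partition $\{T_w\}$ of the multiplications such that*

$$a(T_w),\,b(T_w)\le2\Delta^3,\qquad c(T_w)\le3\Delta^3,$$

*and the footprints sum to at most $5Z$. Consequently, $Z\le\mathrm{OPT}(M)\le5Z$ for $M\ge4\Delta^3+3$.*

*Proof.* Give each vertex the label $\ell(v)=\min\Gamma(v)$. Label an output entry $(i,j)$ by the earliest of $\ell(i)$, $\ell(j)$, and the labels of all its witnesses. Let $T_w$ consist of the multiplications of the entries labeled $w$, and define

$$R_w=\{u\in\Gamma_2(w): w\preceq\ell(u)\}.$$

Consider $(i,k,j)\in T_w$. By construction, $w\preceq\ell(i),\ell(k),\ell(j)$. If $w$ equals $\ell(i)$ or $\ell(j)$, then $k\in\Gamma_2(w)$, so $k\in R_w$. Otherwise $w$ is adjacent to some witness of $(i,j)$, so $i,j\in R_w$. In both cases each operand lies in a row or column indexed by $R_w$. Hence

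$$a(T_w),\,b(T_w)\le2\sum_{u\in R_w}d_u\le2\Delta^3 .$$

By (1),

$$\mathbb E\sum_{u\in R_w}d_u\le\sum_{u\in\Gamma_2(w)}d_u\cdot\frac1{d_u}=z_w .$$

Thus some order gives $\sum_w(a(T_w)+b(T_w))\le4Z$. For every order, $\sum_wc(T_w)=Z$.

An entry labeled $w$ is produced by a walk whose first, middle, or last vertex lies in $\Gamma(w)$. There are at most $3\Delta^3$ such walks, which bounds $c(T_w)$.

To execute a part, load its operands, then compute and store its output entries one at a time. This needs three additional words. ∎

### 4.2. Bounded Degeneracy

The preceding construction has two shortcomings. High-degree vertices make the parts too large, and finding an entry's label requires examining all its witnesses. We deal with both. First we restrict the labels so that each is available to at most $2\alpha$ vertices. Next we form clusters that can recognize their own multiplications. Finally we show that the clusters can be split to fit in fast memory.

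**Definition 4.2.** A vertex $w$ is *heavy* if $d_w>2\alpha$. Put $U(w)=\mathrm{Out}(w)$ if $w$ is heavy, and $U(w)=\Gamma(w)$ otherwise. Let

$$\Lambda(v)=\{w:v\in U(w)\}\subseteq\Gamma(v),\qquad\lambda_v=|\Lambda(v)|.$$

A *pair* is an ordered pair $(v,k)$ of adjacent vertices. Its *type* is *short* if $k\in U(v)$, or equivalently $v\in\Lambda(k)$, and *long* otherwise. A long pair is *exceptional* if $d_k>\alpha^2$ or $d_v>\alpha^3$. All other pairs are *ordinary*.

The multiplication $(i,k,j)$ has the two pairs $(i,k)$ and $(j,k)$. It is ordinary if both pairs are ordinary, and exceptional otherwise.

**Lemma 4.3.**

1. *For each $v$, $|U(v)|\le2\alpha$. So there are at most $2\alpha$ short pairs $(v,k)$, and at most $L:=3\alpha^3$ ordinary pairs $(v,k)$.*
2. *For each $k$ there are at most $\alpha$ long pairs $(v,k)$, and in each of them $v$ is heavy.*
3. *If $v$ is heavy, then $\lambda_v>\alpha$ and $\lambda_v>d_v/2$.*

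*Proof.* The bound on $U(v)$ is immediate. If $v$ has an ordinary long pair $(v,k)$, then $d_v\le\alpha^3$. This gives (1). If $(v,k)$ is long, then $v$ is heavy and $k\notin\mathrm{Out}(v)$, so $v\in\mathrm{Out}(k)$. This gives (2). It follows that $\lambda_k\ge d_k-\alpha$ for every $k$, which gives (3). ∎

**Lemma 4.4.** *There are at most $8Z$ exceptional multiplications.*

*Proof.* By symmetry, it suffices to show that at most $4Z$ walks $(i,k,j)$ have $(i,k)$ exceptional. Given $k$, there are at most $\alpha$ choices of such an $i$. We distinguish three cases.

- If $d_k\le\alpha^2$, then $d_i>\alpha^3$. This $k$ contributes at most $\alpha^3<d_i\le z_k$ walks, for a total of at most $Z$.
- If $d_k>\alpha^2$ and $(j,k)$ is long, this $k$ contributes at most $\alpha^2<d_k$ walks, for a total of at most $N\le Z$.
- If $d_k>\alpha^2$ and $(j,k)$ is short, count by $j$. Each $j$ that occurs contributes at most $2\alpha\cdot\alpha<2d_k\le2z_j$ walks, for a total of at most $2Z$. ∎

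For the rest of Sec. 4.2, the label of $v$ is $\ell(v)=\min\Lambda(v)$. If $\Lambda(v)$ is empty, then $\ell(v)=\infty$, which comes after every vertex. The *deadline* of a pair is

$$D(v,k)=\begin{cases}\ell(k)&\text{if }(v,k)\text{ is short},\\ \ell(v)&\text{if }(v,k)\text{ is long}.\end{cases}$$

A deadline is never $\infty$: in the first case $v\in\Lambda(k)$, and in the second case $v$ is heavy.

**Lemma 4.5.** *For any fixed vertices $k$ and $w$,*

$$\mathbb E\,\bigl|\{v\in\Gamma(k):w\preceq D(v,k)\}\bigr|\le2 .$$

*Proof.* There are $\lambda_k$ short pairs $(v,k)$, and by (1) each is counted with probability at most $1/\lambda_k$. There are at most $\alpha$ long pairs, and each is counted with probability at most $1/\lambda_v<1/\alpha$. ∎

We divide the ordinary multiplications into two kinds. Call $(i,k,j)$ *central* if at least one of its pairs is short, $\ell(k)\prec\ell(i)$, and $\ell(k)\prec\ell(j)$. Otherwise call it *lateral*. Every lateral multiplication satisfies

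$$\min\{\ell(i),\ell(j)\}\preceq D(i,k)\quad\text{and}\quad\min\{\ell(i),\ell(j)\}\preceq D(j,k).\tag{2}$$

For a long pair this follows from the definition of $D$. For a short pair it holds because the multiplication is not central.

We assign each ordinary multiplication to one *cluster*. A cluster has an $\mathbf A$-side and a $\mathbf B$-side, each a collection of nonempty *records*. An $\mathbf A$-record holds entries from one row, and a $\mathbf B$-record holds entries from one column. Each entry carries its indices, their labels, and the type of its pair. Some records also hold a list of labels. The *size* of a record is its number of entries plus the length of its list.

**Row clusters.** For each vertex $w$ and type $\sigma$, form a cluster as follows.

- For each $i$ with $\ell(i)=w$, its $\mathbf A$-record holds all $a_{ik}$ for which $(i,k)$ is ordinary of type $\sigma$. Let $K$ be the set of indices $k$ occurring in these records.
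- For each $j$, its $\mathbf B$-record holds all $b_{kj}$ for which $k\in K$, the pair $(j,k)$ is ordinary, and $w\preceq D(j,k)$.

This cluster is assigned the lateral multiplications with $w=\ell(i)\preceq\ell(j)$ and $(i,k)$ of type $\sigma$. By (2), it holds their operands. It recognizes these multiplications from the labels and types carried by the entries.

**Column clusters.** These are the mirror images of the row clusters. They are assigned the lateral multiplications with $w=\ell(j)\prec\ell(i)$, according to the type of $(j,k)$.

**Central clusters.** For each vertex $v$ and type $\sigma$, let

$$P_\sigma(v)=\{k:(v,k)\text{ is ordinary of type }\sigma,\ \ell(k)\prec\ell(v)\},$$

$$X_\sigma(v)=\{\ell(k):k\in P_\sigma(v)\}\subseteq\Gamma_2(v).$$

For $w\in X_\sigma(v)$, the record $R_\sigma(v,w)$ holds

- the entries indexed by those $k\in P_\sigma(v)$ with $w\preceq\ell(k)$, and
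- the list of members of $X_\sigma(v)$ that strictly precede $w$.

The entries are $a_{vk}$ when the record is on an $\mathbf A$-side and $b_{kv}$ when it is on a $\mathbf B$-side.

For each $w$ and each choice of types $\sigma,\tau$, not both long, the cluster $(w,\sigma,\tau)$ has the $\mathbf A$-records $R_\sigma(i,w)$ and the $\mathbf B$-records $R_\tau(j,w)$. A central multiplication $(i,k,j)$ whose pairs have types $\sigma,\tau$ is assigned to the cluster with

$$w=\min\bigl(X_\sigma(i)\cap X_\tau(j)\bigr).$$

The intersection contains $\ell(k)$. Hence $w$ exists, $w\preceq\ell(k)$, and the cluster holds both operands.

Given its records for $i$ and $j$, the cluster can tell whether $w$ is this minimum: that happens exactly when the two lists are disjoint. In that case, the indices $k$ common to the two records give exactly the central multiplications of $(i,j)$ with types $\sigma,\tau$.

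Each output entry now receives ordinary multiplications from at most five clusters: two row or column clusters, and three central clusters.

For a cluster $\gamma$, let $x_\gamma$ and $y_\gamma$ be the total sizes of its two sides. The sum of these sizes controls the cost of building the cluster, and their product controls the cost of splitting it.

**Lemma 4.6.** *Every record has size at most $L$, and*

$$\mathbb E\sum_\gamma(x_\gamma+y_\gamma)=O(Z),\qquad\mathbb E\sum_\gamma x_\gamma y_\gamma=O(\alpha^3Z).$$

*Proof.* **Row and column clusters.** It suffices to treat row clusters. Their records have size at most $L$ by Lemma 4.3(1). Their $\mathbf A$-sides are disjoint, so these have total size at most $N$.

Fix a row cluster $(w,\sigma)$, with sides of sizes $x$ and $y$. Its rows lie in $U(w)\subseteq\Gamma(w)$, so $K\subseteq\Gamma_2(w)$. Applying Lemma 4.5 to each $k\in\Gamma_2(w)$ gives $\mathbb E\,y\le2z_w$.

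If $\sigma$ is short, then $x\le4\alpha^2$ for every order. Hence $\mathbb E[xy]\le8\alpha^2z_w$.

If $\sigma$ is long, then each $k\in K$ belongs to an ordinary long pair $(i,k)$, so $d_k\le\alpha^2$. Thus $y\le\alpha^2z_w$ for every order. Only heavy rows contribute to $x$, so

$$\mathbb E\,x\le\sum_{i\in U(w),\ i\text{ heavy}}\frac{d_i}{\lambda_i}\le4\alpha .$$

Hence $\mathbb E[xy]\le4\alpha^3z_w$. Summing over $w$ and $\sigma$ proves both bounds for these clusters.

**Central clusters.** Each label in the list of $R_\sigma(v,w)$ comes from a member of $P_\sigma(v)$ whose entry is omitted from the record. Therefore the record has size at most $|P_\sigma(v)|\le L$.

Let $s_\sigma(w)$ be the total size of the records $R_\sigma(v,w)$ over all $v$. If $k$ indexes an entry of $R_\sigma(v,w)$, then $w\preceq\ell(k)\prec\ell(v)$. So $w\preceq D(k,v)$, whichever type $(k,v)$ has. By Lemma 4.5 with the roles of $v$ and $k$ exchanged, each of the $Z$ choices of $v$ and $w\in\Gamma_2(v)$ contributes at most 2 entries in expectation.

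To count the lists, let $t=|X_\sigma(v)|$. The record for the $r$th label of $X_\sigma(v)$ has a list of length $r-1$ and at least $t-r+1$ entries. Summing over $r$ shows that the total length of the lists is at most the total number of entries. Thus

$$\mathbb E\sum_ws_\sigma(w)\le4Z,$$

which proves the first bound.

For the second bound, note that a short record has size at most $2\alpha$, and that $R_\sigma(v,w)$ exists only if $v\in\Gamma_2(w)$. So for every order,

$$s_{\rm short}(w)\le2\alpha z_w .\tag{3}$$

We claim also that

$$\mathbb E\,s_\sigma(w)\le4\alpha^2\quad\text{for both types }\sigma.\tag{4}$$

A short record $R_{\rm short}(v,w)$ requires some $k\in U(w)$ with $\ell(k)=w$ and $v\in\Lambda(k)$. Therefore

$$\mathbb E\,s_{\rm short}(w)\le\sum_{k\in U(w)}\frac1{\lambda_k}\cdot\lambda_k\cdot2\alpha\le4\alpha^2 .$$

A long record $R_{\rm long}(v,w)$ requires a long pair $(v,k)$ with $k\in U(w)$. This confines $v$ to a fixed set of at most $2\alpha^2$ heavy vertices. The record exists only if $w\prec\ell(v)$, and its size is at most $d_v$. Its expected size is therefore at most $d_v/\lambda_v\le2$. This proves (4).

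In every central cluster at least one type is short. Applying (3) to that side and (4) to the other gives

$$\mathbb E[s_\sigma(w)s_\tau(w)]\le8\alpha^3z_w .$$

Summing over $w$ and the three choices of types completes the proof. ∎

We can now prove the main result.

**Theorem 4.7.** *There are an absolute constant $c_0$ and a randomized classical algorithm with the following property. Let $\mathbf A$ and $\mathbf B$ have the same symmetric structure, of degeneracy $\alpha$, and let $M\ge c_0\alpha^3$. Given only the lists of nonzeros, the algorithm always computes $\mathbf A\mathbf B$, and its expected number of loads and stores is $O(Z)$. In particular, $\mathrm{OPT}(M)=\Theta(Z)$, and the algorithm's expected cost is $O(\mathrm{OPT}(M))$ on every such input.*

*Proof.* The algorithm has four steps.

*Step 1: labels and exceptional multiplications.* Compute $\alpha$, the sets $U(w)$, the random order, the labels, and the types and deadlines of all pairs. With bucket sorting this takes $O(N)$ word operations. Enumerate the exceptional multiplications by scanning $\Gamma(k)$ for each exceptional pair $(v,k)$. Perform each of them once, and append the product and its output position to a list of partial sums. By Lemma 4.4, this costs $O(Z)$.

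*Step 2: clusters.* For the row clusters, sort the ordinary entries of each row $k$ of $\mathbf B$ by deadline. For each $k$ and $\sigma$, find the distinct finite labels $\ell(i)$ among the ordinary pairs $(i,k)$ of type $\sigma$. For each such label $w$, the entries of row $k$ needed by cluster $(w,\sigma)$ form a suffix of the sorted row, which we copy. Each ordinary entry of $\mathbf A$ goes to at most one row cluster, determined by its row's label and its type. Column clusters are built in the same way.

For the central clusters, sort each $P_\sigma(v)$ by label. Every record then consists of a suffix of this sorted list and a prefix of $X_\sigma(v)$.

Group the copied items by cluster, side, and record. Every sort in this step can be done for all vertices at once, by a radix sort in base $O(n)$ with a constant number of digits. The step therefore takes $O(N+\sum_\gamma(x_\gamma+y_\gamma))$ word operations.

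*Step 3: tasks.* Divide each side of each cluster into *bundles* of whole records, closing a bundle as soon as its size reaches $L$. Every bundle has size at most $2L$, and a side of size $x$ has at most $1+x/L$ bundles. A *task* is a choice of one $\mathbf A$-bundle and one $\mathbf B$-bundle from the same cluster.

Load each task into fast memory, where it occupies $O(\alpha^3)$ words. For each pair of its records, one from each side, identify and sum the multiplications assigned to the cluster. If there are any, append their sum to the list of partial sums. The total size of the tasks is at most

$$\sum_\gamma\Bigl(x_\gamma\bigl(1+\tfrac{y_\gamma}L\bigr)+y_\gamma\bigl(1+\tfrac{x_\gamma}L\bigr)\Bigr)=\sum_\gamma\Bigl(x_\gamma+y_\gamma+\frac{2x_\gamma y_\gamma}L\Bigr).\tag{5}$$

Within a cluster, an $\mathbf A$-record and a $\mathbf B$-record meet in exactly one task. So every ordinary multiplication is performed once, and this step writes at most $5Z$ partial sums.

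*Step 4: summation.* Radix sort the at most $13Z$ partial sums by output position, and add those with the same position. This costs $O(Z)$.

By Lemma 4.6, the cost of Step 2 and the quantity (5) both have expectation $O(Z)$. Finally, $\mathrm{OPT}(M)\ge Z$. ∎

The algorithm does not use the value of $M$, and it performs exactly $F$ scalar multiplications. It may make more than $F$ index comparisons inside fast memory; the model does not charge for these.

The theorem also gives a bound for arbitrary products, in terms of five nonzero counts.

**Corollary 4.8.** *Let $\mathbf A$ and $\mathbf B$ be any conformable matrices without zero rows or columns. Let $\alpha$ be the degeneracy of the tripartite graph whose vertices are the three index sets and whose edges are the nonzeros of $\mathbf A$ and $\mathbf B$. If $M\ge c_0\alpha^3$, then $\mathbf A\mathbf B$ can be computed with expected cost*

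$$O\bigl(\mathrm{nnz}(\mathbf A\mathbf B)+\mathrm{nnz}(\mathbf A\mathbf A^T)+\mathrm{nnz}(\mathbf A^T\mathbf A)+\mathrm{nnz}(\mathbf B\mathbf B^T)+\mathrm{nnz}(\mathbf B^T\mathbf B)\bigr).$$

*Proof.* Apply Theorem 4.7 to the tripartite graph, skipping the multiplications that do not belong to $\mathbf A\mathbf B$. The value of $Z$ for this graph is at most twice the displayed sum. ∎

### 4.3. Smaller Fast Memories

In the remainder of Sec. 4 the structure is known in advance. We need a tiling bound for arbitrary sets of multiplications. Bounds of this form are known for sparse products [Pagh and Stöckel 2014] and triangle enumeration [Pagh and Silvestri 2014]. We include a proof of the version we use.

**Lemma 4.9.** *Let $T$ be a nonempty set of multiplications, and write $a=a(T)$, $b=b(T)$, $c=c(T)$. For every $M\ge3$, the $c$ partial sums of $T$ can be computed and stored at cost $O(a+b+c+\sqrt{abc/M})$.*

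*Proof.* If $M<8$, perform the multiplications separately and use the inequality $|T|\le\sqrt{abc}$ of Loomis and Whitney [1949].

Otherwise put $m=\lfloor M/4\rfloor$. A *tile* is a set of at most $m$ output positions. We can compute a tile while loading each of its operands once. Keep its partial sums in fast memory and, for each $k$ in turn, load the at most $2m$ operands with that index.

Let $r\ge1$ be real. Fewer than $r$ rows have more than $c/r$ output positions. The multiplications in one row use distinct entries of $\mathbf B$, so each such row can be computed at cost $O(b)$.

Group the other rows into at most $r+1$ strips, each with at most $2c/r$ output positions. Sort the positions of each strip by column, and cut them into at most $1+2c/(rm)$ consecutive tiles.

Suppose that a strip uses $a'$ entries of $\mathbf A$. Each of its tiles loads at most $a'$ of them. One column of the strip has at most $a'$ multiplications, so the first and last columns of a tile need at most $2a'$ entries of $\mathbf B$. Every other column of a tile occurs in no other tile of the strip. Over the whole strip, those columns need at most $b$ entries of $\mathbf B$.

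The values $a'$ sum to at most $a$, so the total cost is $O(c+rb+a+ac/(rm))$. Take $r=\max\{1,\sqrt{ac/(bm)}\}$. ∎

**Theorem 4.10.** *For every symmetric structure and every $M\ge3$,*

$$\mathrm{OPT}(M)=O\Bigl(Z+Z\sqrt{\alpha^3/M}\Bigr).\tag{6}$$

*If all degrees lie between $\Delta/\kappa$ and $\Delta$, then also*

$$\mathrm{OPT}(M)=O\Bigl(\kappa Z\bigl(1+\Delta/\sqrt M\bigr)\Bigr).\tag{7}$$

*Proof.* If $a\le S$, then $\sqrt{abc/M}\le\sqrt{S/M}\,(b+c)$. Suppose that a partition has $a(T)\le S$ for every part and has total footprint $W$. By Lemma 4.9, it can be executed at cost $O(W(1+\sqrt{S/M}))$. This includes adding the partial sums from different parts.

For (6), fix an order for which (5) is $O(Z)$. Use the partition given by the tasks, with each exceptional multiplication in a part of its own. It has $S=2L$ and $W=O(Z)$.

For (7), return to the labels $\ell(v)=\min\Gamma(v)$. Let $T_w$ consist of the multiplications $(i,k,j)$ with $w=\ell(i)\preceq\ell(j)$. Its rows lie in $\Gamma(w)$, so $a(T_w)\le\Delta^2$. Also $\sum_wa(T_w)\le N$ and $\sum_wc(T_w)\le Z$. The part uses $b_{kj}$ only if $k\in\Gamma_2(w)$ and $w\preceq\ell(j)$. By (1),

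$$\mathbb E\,b(T_w)\le\sum_{k\in\Gamma_2(w)}\ \sum_{j\in\Gamma(k)}\frac1{d_j}\le\kappa z_w .$$

These parts have $S=\Delta^2$ and expected total footprint $O(\kappa Z)$. Treat the multiplications with $\ell(j)\prec\ell(i)$ in the same way, with $\mathbf A$ and $\mathbf B$ exchanged. Some order has total cost at most the expectation. ∎

Thus, for nearly regular graphs, meaning $\kappa=O(1)$, a memory of size $\Delta^2$ already gives cost $O(Z)$. For these graphs $\alpha=\Theta(\Delta)$, because the degeneracy is at least the minimum degree.

### 4.4. Parallel Upper Bound

We balance the work with the argument behind Walker's alias method [1977].

**Lemma 4.11.** *Suppose that the multiplications are divided into $p$ groups, and each group is divided into pieces of at most $t$ multiplications. The pieces can be assigned to $p$ processors so that each processor receives at most $\lceil F/p\rceil+t-1$ multiplications, taken from at most two groups.*

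*Proof.* Put $f=\lceil F/p\rceil$. We maintain $r$ groups, possibly empty, of total size at most $rf$, and $r$ unused processors. If no group is larger than $f$, give one group to each processor. Otherwise the largest group exceeds $f$ and the smallest is below $f$. Give the smallest to one processor, and add pieces from the largest until that processor's load first reaches or exceeds $f$. The invariant now holds for $r-1$. ∎

**Theorem 4.12.** *Consider any symmetric structure and any $p\le Z$. Fix any data distribution in which each processor owns at most $\lceil(2N+Z)/p\rceil$ nonzeros.*

1. *There is a parallelization with at most $\lceil F/p\rceil$ multiplications per processor and*
$$\max_r|Q_r|=O\bigl(Z/p+\alpha(Z/p)^{2/3}\bigr).$$
*This is $O(Z/p)$ when $p\le Z/\alpha^3$.*
2. *If $p\le Z/\Delta^3$, there is a monochrome-$\mathbf C$ parallelization with at most $F/p+\Delta$ multiplications per processor and $\max_r|Q_r|=O(Z/p)$.*

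*Proof.* The size of $Q_r$ is at most the footprint of processor $r$'s multiplications plus the number of nonzeros that it owns. The latter is $O(Z/p)$.

For (1), take the sequential schedule from (6) with $M=3\lceil\alpha(Z/p)^{2/3}\rceil$. Cut it into $p$ consecutive segments, each with at most

$$s=O\bigl(Z/p+\alpha(Z/p)^{2/3}\bigr)$$

loads and stores. An operand used in a segment is either in fast memory at its start or loaded during it. An output entry touched in a segment has a partial sum that is either stored during it or in fast memory at its end. So each segment has footprint $O(M+s)$. Apply Lemma 4.11 to the segments, with $t=1$.

For (2), place the parts of Theorem 4.1 into $p$ groups, always choosing a group with the least sum of footprints. Each group has footprint at most $5Z/p+7\Delta^3=O(Z/p)$. Apply Lemma 4.11 with one piece per output entry and $t=\Delta$. ∎

Some processor must write $Z/p$ output entries. In the stated ranges, therefore, the words moved between processors are within a constant factor of this unavoidable local traffic. Interprocessor communication alone can be smaller, as it is for block-diagonal matrices with a matching distribution.

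## 5. Communication Lower Bounds

### 5.1. Nonsymmetric Structures

Without symmetry, no amount of fast memory depending only on the degeneracy guarantees a cost of $O(Z)$. In this subsection $N$, $Z$, and $F$ count the input nonzeros, output nonzeros, and multiplications of a nonsymmetric square.

**Theorem 5.1.** *For all integers $d\ge2$ and $M\ge3$, there is a square matrix whose symmetrized structure has degeneracy at most $d+1$ and whose square satisfies*

$$N\le Z,\qquad F=O(dZ),\qquad\mathrm{OPT}(M)\ge dZ/40 .$$

*Proof.* Regular graphs of any degree and arbitrarily large girth exist [Erdős and Sachs 1963]. Taking a bipartite double cover, we obtain a $d$-regular bipartite graph $H$ of girth greater than $4M$. Let its sides be $K$ and $J$, each of size $m$. Then $m\ge d$. Since $H$ contains a cycle, also $m>2M$.

Let $I$ be a set of $d$ further indices. The matrix has a nonzero diagonal, all entries in $I\times K$, and the entries of $K\times J$ that are edges of $H$. Listing the indices in the order $J,K,I$ shows that the degeneracy is at most $d+1$.

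The square has the same nonzeros, together with all of $I\times J$. Hence $dm\le N\le Z=2m+d+3dm\le5dm$. There are $d^2m$ multiplications in $I\times K\times J$ and at most $2N$ others.

Let $T$ be a set of multiplications in $I\times K\times J$ with $a(T),c(T)\le2M$. For fixed $i$, suppose that $T$ touches $a_i$ entries in row $i$ of the left factor and $c_i$ entries in row $i$ of the output. The pairs $(k,j)$ with $(i,k,j)\in T$ form a subgraph of $H$ on $a_i+c_i\le4M$ vertices. This subgraph is a forest, so it has at most $a_i+c_i$ edges. Summing over $i$ gives $|T|\le4M$. By Lemma 3.2,

$$\mathrm{OPT}(M)\ge\frac{d^2m}4-M\ge\frac{d^2m}8\ge\frac{dZ}{40}.\qquad∎$$

Take $d=\lceil\sqrt M\rceil$. The combined bound $N+Z+F/\sqrt M$ considered by Ballard et al. [2016] is then $O(Z)$, so it is loose by a factor of $\Omega(\sqrt M)$. This is the largest possible gap, since $\mathrm{OPT}(M)\le4F$.

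### 5.2. Symmetric Structures with Small Memory

For a dense matrix, the Hong–Kung bound gives $\mathrm{OPT}(M)=\Omega(Z\alpha/\sqrt M)$. A cost of $O(Z)$ therefore requires $M=\Omega(\alpha^2)$ in the worst case. We now show that (7) is also tight for graphs with far fewer multiplications per output entry.

**Theorem 5.2.** *Let $G$ be the random graph on $n$ vertices with edge probability $q$, where $q^2n\ge3\ln n$, and put $d=qn$. With probability tending to 1 as $n\to\infty$, we have $Z=n^2$, $F=\Theta(nd^2)$, and*

$$\mathrm{OPT}(M)=\Theta\bigl(Z+Zd/\sqrt M\bigr)\qquad\text{for all }M\ge\bigl((\ln n)/q\bigr)^2 .$$

*Proof.* Two distinct vertices have no common neighbor with probability $(1-q^2)^{n-2}=O(n^{-3})$. By this estimate and Chernoff bounds, with probability tending to 1 we have $Z=n^2$ and all degrees in $[d/2,2d]$. The estimate of $F$ follows, and (7) gives the upper bound.

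For vertex sets $X$ and $Y$, let $e(X,Y)$ count the adjacent ordered pairs in $X\times Y$. We claim that, with probability tending to 1,

$$e(X,Y)\le12s(qs+\ln n)\qquad\text{whenever }|X|=|Y|=s.\tag{8}$$

Indeed, $e(X,Y)$ is at most twice a binomial variable of mean at most $qs^2$. A binomial variable is at least $x$ with probability at most $2^{-x}$, provided that $x$ is at least six times its mean. Take $x=6s(qs+\ln n)$. The failure probability for one choice of $X,Y$ is at most $n^{-4s}$, and there are at most $n^{2s}$ choices. Summing over $s\ge1$ proves the claim.

Assume (8), and put $\rho=36q\sqrt M$. We show that every set $T$ with $a(T),b(T),c(T)\le2M$ has $|T|\le6M\rho$.

Suppose otherwise. While some touched entry takes part in at most $\rho$ remaining multiplications, delete those multiplications. At most $6M\rho$ are deleted. So a nonempty set $T'$ remains, in which every touched entry takes part in more than $\rho$ multiplications.

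Fix an index $i$ occurring first in some triple of $T'$. The pairs $(k,j)$ with $(i,k,j)\in T'$ form a bipartite graph of minimum degree greater than $\rho$, and all these pairs are adjacent in $G$. Let $s$ be the size of its smaller side. That side and any $s$ vertices of the other side span more than $\rho s$ pairs. By (8) and the inequality $\ln n\le q\sqrt M$,

$$36q\sqrt M<12qs+12q\sqrt M ,$$

so $s>2\sqrt M$. Thus every output row touched by $T'$ contains more than $2\sqrt M$ touched entries. The same argument applies to columns. Hence $c(T')>4M$, a contradiction.

Lemma 3.2 now gives

$$\mathrm{OPT}(M)+M\ge\frac F{6\rho}=\Omega\bigl(n^2d/\sqrt M\bigr).$$

If $M\le n^2$, then $M\le Z\le\mathrm{OPT}(M)$, and the lower bound follows. If $M>n^2$, then $d/\sqrt M<1$, and $\mathrm{OPT}(M)\ge Z$ suffices. ∎

For example, let $q=n^{-1/3}$ and $M=\lceil n^{2/3}\ln^2n\rceil$. Then $N+Z+F/\sqrt M=\Theta(n^2)$, whereas $\mathrm{OPT}(M)=\Theta(n^{7/3}/\ln n)$. So the combined bound can be loose by a factor of $\Theta(\sqrt M/\log^2M)$ even for symmetric squares. By Theorem 4.7, it is tight for every symmetric square once $M\ge c_0\alpha^3$.

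## 6. Conclusion

For squares of structurally symmetric matrices with $M\ge c_0\alpha^3$, the optimal sequential communication cost is the output size, up to a constant factor. An algorithm based on one random order attains this cost in expectation, inspection included. It splits each output entry among at most five tasks, apart from $O(Z)$ multiplications performed separately. The gain over an algorithm with no reuse is of order $F/Z$, so the result matters most when output entries have many witnesses. We have not evaluated the algorithm experimentally.

The main remaining question is the memory threshold. It lies between $\alpha^2$ and $\alpha^3$ in general, and it is $\Theta(\alpha^2)$ for nearly regular graphs. We do not know whether $O(Z+Z\alpha/\sqrt M)$ holds for every symmetric structure.

Two questions remain on parallel machines. One is whether the clusters can be built within the bound of Theorem 4.12 when the structure is initially distributed. The other is whether symmetry helps to approximate the best partition when its cost is far below $Z/p$.
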